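# Perturb-and-MAP Is Optimal for Sequential Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Rademacher complexity and the Gumbel method both replace summation by maximization of a randomly perturbed weight function. It has not been clear which perturbation is best, or how much could be gained by using the optimizer adaptively. We settle both questions for the task of estimating conditional marginals one variable at a time. Each symmetric noise law has an associated loss: Rademacher noise corresponds to mistakes, uniform noise to squared error, and Gumbel noise to log loss. For models on $n$ binary variables with entropy at most $d$, we determine the minimax value of every such loss to within a factor $1+o(1)$, for $d$ ranging from polylogarithmic to linear in $n$. The value is the largest complexity, under the matching noise, of a set of size $e^d$. It is attained with $2n$ optimizer calls. For example, the optimal total Kullback–Leibler error over all models is $(1-\ln 2+o(1))n$, even when $2^{o(n)}$ calls are allowed. If one-way permutations exist, then for linear $d$ the same values are optimal among all polynomial-time algorithms on explicit models with polynomial-time MAP inference.

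## Introduction

Computing the conditional distribution of one variable given those before it is a basic operation of probabilistic inference. It underlies sequential sampling, compression and prediction. Each such conditional is a ratio of two partition functions, so it is intractable in general.

Many models with intractable partition functions can be maximized efficiently, and remain so when a linear term is added to the log-weight. Randomized hashing (Ermon et al. 2013) reduces summation to maximization, but its parity constraints may destroy this tractability. Linear perturbations preserve it. They have been used for counting (Barvinok 1997; Barvinok and Samorodnitsky 2007) and for inference in graphical models (Papandreou and Yuille 2011; Hazan and Jaakkola 2012). Kuck, Sabharwal, and Ermon (2018) connected them with learning theory by introducing the weighted Rademacher complexity. They closed by asking about other noise distributions, and about the role of their quantity in learning.

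We show that these two questions have a common answer. A noise law $\nu$ determines a loss function, and the weighted complexity under $\nu$ gives the exact expected loss of a simple predictor. Our main result is that this predictor is asymptotically minimax among all algorithms that access the model through the optimizer. For entropy at most $d$, the optimal loss is

$$(1+o(1))\;\inf_{\lambda>0}\frac{d+n\,\mathbb E_{\xi\sim\nu}\ln\cosh(\lambda\xi)}{\lambda}.$$

The lower bound allows adaptive real-valued queries and unlimited computation. It holds even when the configuration to be predicted is drawn from the model itself. For linear entropy we also remove the oracle: under a standard cryptographic assumption, the bound holds for polynomial-time algorithms that are given the model and the code of its optimizer.

The closest earlier result is due to Wu (2026). It concerns the number of mistakes on a worst-case member of a set of size $N=2^{\lfloor n^\beta\rfloor}$, and shows that the optimum with polynomially many calls is $\Theta_\beta(\sqrt{n\log N})$. The square-root order in that range is therefore Wu's. An order bound cannot distinguish one noise law from another, and at linear entropy even the trivial predictor has loss $O(n)$. We determine the full function, for each noise law, down to polylogarithmic entropy. Hazan and Koren (2016) and Attias, Hanneke, and Ramaswami (2025) proved earlier lower bounds for online learning with an optimization oracle. Guo and Jerrum (2026) showed that approximate counting can be NP-hard on explicit 0/1 polytopes, where linear optimization is easy.

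The predictor itself is a form of random playout (Cesa-Bianchi et al. 1997; Rakhlin, Shamir, and Sridharan 2012). Its Gumbel version is close to the sequential sampler of Hazan, Maji, and Jaakkola (2013). The losses are one-dimensional cases of the perturbed Fenchel–Young losses of Berthet et al. (2020). Our contribution is the pair of matching lower bounds, Theorems 2 and 3.

## Background

All logarithms are natural. A *noise law* is a symmetric distribution $\nu$ on $\mathbb R$ with no atom at zero and finite variance $\sigma^2$. We write $\xi,\xi_1,\xi_2,\dots$ for independent draws from $\nu$.

**Definition 1.** The weighted complexity of a nonzero function $w:\{-1,1\}^n\to[0,\infty)$ under $\nu$ is

$$\mathcal R_\nu(w)=\mathbb E\max_{\mathbf x}\{\langle\boldsymbol\xi,\mathbf x\rangle+\ln w(\mathbf x)\}.$$

For uniform signs this is the quantity of Kuck, Sabharwal, and Ermon, up to the base of the logarithm.

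**Definition 2.** The loss associated with $\nu$, for a prediction $\theta\in\mathbb R$ and an outcome $y\in\{-1,1\}$, is

$$\ell_\nu(\theta,y)=\mathbb E|\xi+\theta|-y\theta\ \ge 0.$$

An infinite prediction has loss $0$ if its sign is $y$, and infinite loss otherwise.

The three main examples follow. In the first two, clipping $\theta$ to $[-1,1]$ never increases the loss, and the formula is given on that interval.

| Noise | $\sigma^2$ | $\ell_\nu(\theta,y)$ | Meaning |
|---|---|---|---|
| Uniform on $\{-1,1\}$ | $1$ | $1-y\theta$ | twice the error probability of a guess with mean $\theta$ |
| Uniform on $[-1,1]$ | $1/3$ | $(y-\theta)^2/2$ | squared error |
| Logistic, with distribution function $(1+\tanh u)/2$ | $\pi^2/12$ | $-\ln\dfrac{e^{y\theta}}{2\cosh\theta}$ | log loss |

The logistic variable is half the difference of two standard Gumbel variables, so the last row is the usual unary Gumbel perturbation.

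Let $\phi(u)$ be the relative entropy of a random sign with mean $u$ with respect to a fair sign. Thus $\phi(\tanh v)=v\tanh v-\ln\cosh v$. Define

$$\kappa(\rho)=\kappa_\nu(\rho)=\inf_{\lambda>0}\frac{\rho+\mathbb E\ln\cosh(\lambda\xi)}{\lambda}.$$

For $0<\rho<\ln2$, differentiation shows that the infimum is attained at the unique $\lambda$ satisfying the first equation below, and that the second then holds:

$$\rho=\mathbb E\,\phi(\tanh\lambda\xi),\qquad \kappa(\rho)=\mathbb E[\xi\tanh\lambda\xi].\tag{1}$$

The function $\kappa$ is nonnegative, nondecreasing and concave. The inequality $\ln\cosh u\le u^2/2$, and dominated convergence in (1), give

$$\kappa(\rho)\le\sigma\sqrt{2\rho},\qquad \kappa(\rho)\sim\sigma\sqrt{2\rho}\quad(\rho\to0).\tag{2}$$

## Problem Setup

Let $Z(w)=\sum_{\mathbf x}w(\mathbf x)$ and $p=w/Z(w)$. The entropy of the model is $\mathbb E_{\mathbf x\sim p}\ln(1/p(\mathbf x))$. For the indicator $I_A$ of a set $A$, it equals $\ln|A|$.

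**Assumption 1.** The model is accessed through an optimization oracle. A call specifies $\mathbf c\in\mathbb R^n$ and a partial assignment. The oracle returns the maximum of $\langle\mathbf c,\mathbf x\rangle+\ln w(\mathbf x)$ over completions of that assignment. If the maximum is finite, it also returns the lexicographically first maximizer.

Fixing variables is a limiting case of a linear perturbation. For indicator weights it can be simulated with finite coefficients.

A *predictor* is a randomized algorithm that runs for $n$ rounds on an unknown configuration $\mathbf x$. In round $t$ it knows $\mathbf x_{<t}$, may call the oracle, and outputs $\theta_t$. It then sees $x_t$. Its total loss is

$$\mathrm{Loss}(\mathbf x)=\sum_{t=1}^n\ell_\nu(\theta_t,x_t).$$

Let $V_\nu(n,d,Q)$ be the infimum, over predictors making at most $Q$ calls, of the supremum of $\mathbb E_{\mathbf x\sim p}\mathrm{Loss}(\mathbf x)$ over models of entropy at most $d$.

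## Weighted Rademacher Bounds on the Loss

### Algorithmic Strategy

The predictor perturbs the unseen variables and compares the two possible values of the next one.

> **Algorithm 1: Perturb-and-MAP prediction**
>
> **Inputs:** A noise law $\nu$, a number $\lambda>0$, and the prefix $\mathbf x_{<t}$.
>
> **Output:** A prediction $\theta_t$.
>
> 1. Draw $\xi_{t+1},\dots,\xi_n$ from $\nu$.
> 2. For each $y\in\{-1,1\}$, use one oracle call to compute
> $$\Delta_y=\max_{\mathbf z}\Big\{\sum_{i>t}\xi_iz_i+\tfrac1\lambda\ln w(\mathbf x_{<t},y,\mathbf z)\Big\}.$$
> 3. Output $\theta_t=(\Delta_{1}-\Delta_{-1})/2$.

**Theorem 1.** *For every $\mathbf x$ with $w(\mathbf x)>0$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Loss}(\mathbf x)=\mathcal R_\nu(w^{1/\lambda})-\frac{\ln w(\mathbf x)}{\lambda}\le\frac{\ln(1/p(\mathbf x))+n\,\mathbb E\ln\cosh(\lambda\xi)}{\lambda}.$$

*In particular, $V_\nu(n,d,2n)\le n\kappa(d/n)$.*

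*Proof.* Put $\Psi_t=\mathbb E\max_{\mathbf z}\{\sum_{i\ge t}\xi_iz_i+\frac1\lambda\ln w(\mathbf x_{<t},\mathbf z)\}$. Averaging over $\xi_t$ alone gives

$$\mathbb E_{\xi_t}\max\{\Delta_1+\xi_t,\Delta_{-1}-\xi_t\}=\frac{\Delta_1+\Delta_{-1}}2+\mathbb E_{\xi_t}|\xi_t+\theta_t|=\Delta_{x_t}+\ell_\nu(\theta_t,x_t).$$

The outer expressions also agree when $\Delta_{-x_t}=-\infty$. Hence $\Psi_t=\Psi_{t+1}+\mathbb E\,\ell_\nu(\theta_t,x_t)$, and summing over $t$ proves the identity.

For the inequality, replace the maximum by a sum and apply Jensen's inequality to the signs of the $\xi_i$:

$$\lambda\mathcal R_\nu(w^{1/\lambda})\le\mathbb E\ln\sum_{\mathbf z}w(\mathbf z)e^{\lambda\langle\boldsymbol\xi,\mathbf z\rangle}\le\ln Z(w)+n\,\mathbb E\ln\cosh(\lambda\xi).$$

The last claim follows by averaging over $\mathbf x\sim p$ and optimizing $\lambda$. ∎

### Bounding What the Oracle Reveals

Kuck, Sabharwal, and Ermon observed that a few well-spread points can have as large a Rademacher complexity as many clustered points. We use such well-spread points to conceal a cluster from the oracle until the predictor reaches it. The lemmas in this subsection are proved in the appendix.

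For a nonempty set $A$, a vector $\mathbf c$ and $s>0$, write

$$h_A(\mathbf c)=\max_{\mathbf x\in A}\langle\mathbf c,\mathbf x\rangle,\qquad K_s(\mathbf c)=\inf_{\lambda>0}\frac{s+\sum_i\ln\cosh(\lambda c_i)}{\lambda}.$$

Informally, $K_s(\mathbf c)$ is the best score among $e^s$ random points. Fix $B>0$ and let $\ell^B=\min\{\ell_\nu,B\}$.

**Definition 3.** A *puzzle* of length $m$ consists of:

- random objects $\mathbf a\in T\subseteq A\subseteq\{-1,1\}^m$, with $\mathbf a$ uniform on $T$ given $(A,T)$;
- a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{m+1}$, where $\mathcal F_t$ determines $\mathbf a_{<t}$ and $\mathcal F_{m+1}$ determines everything;
- nonempty $\mathcal F_t$-measurable sets $A_t\subseteq A$, with $A_{m+1}=A$.

It has *error* $\delta$, *width* $s$ and *value* $L$ if the following hold.

1. For every fixed $\mathbf c$ and $t$, $\Pr[h_A(\mathbf c)>h_{A_t}(\mathbf c)\mid\mathcal F_t]\le\delta$ almost surely.
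2. For every fixed $\mathbf c$, $\Pr[h_A(\mathbf c)>K_s(\mathbf c)]\le\delta$.
3. For all $\mathcal F_t$-measurable predictions $\theta_t$, $\mathbb E\sum_t\ell^B(\theta_t,a_t)\ge L$.

We call $\mathbf a$ the target and $A_t$ the part visible in round $t$.

**Lemma 1.** *A predictor making at most $Q$ calls to the oracle for $I_A$ has expected loss at least $L-m^2BQ\delta$ on the target.*

In the remaining lemmas all lengths are at most $n$. The parameters $\alpha\in(0,1]$ and $q\ge6\ln(en)$ are arbitrary.

**Covers.** The next lemma is a quantitative form of the description of random 0/1 polytopes by Dyer, Füredi, and McDiarmid (1992).

**Lemma 2.** *For every $s>0$ there is a set $C\subseteq\{-1,1\}^m$ with $\ln|C|\le(1+\alpha)s+q/\alpha$ and $h_C(\mathbf c)\ge K_s(\mathbf c)$ for all $\mathbf c$.*

We call $C$ a *cover* for width $s$. Multiplying all its points coordinatewise by one sign vector gives another cover. If that vector is uniformly random, we say the set is *randomly flipped*.

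**The basic puzzle.** A random halfspace already has the right relation between value and width.

**Lemma 3.** *Let $0<\rho<\ln2$ and $0<\epsilon<1$, and let $M$ be an integer with $1\le M\le e^{(1-\epsilon)m\rho}$. There is a puzzle of length $m$ with $|T|=M$, with $A_t=A$ for all $t$, and with error $2e^{-q}$. Its width and value are*

$$(1+\alpha)\big((1+\epsilon)m\rho+q/\alpha\big)\qquad\text{and}\qquad m\big[\kappa(\rho)-\mathbb E(|\xi|-B/2)_+\big]-\frac{14B}{\epsilon^2\rho^2}.$$

The log-size of this puzzle is larger than its width. The next two operations remove the discrepancy.

**Concatenation.** Each block stays behind a cover until the preceding blocks have been played.

**Lemma 4.** *Take $b$ independent puzzles with parameters $(\delta_k,s_k,L_k)$, and independent randomly flipped covers $C^k$ for the widths $s_k$. Put*

$$A=\bigcup_{k=1}^b\ T^1\times\dots\times T^{k-1}\times A^k\times C^{k+1}\times\dots\times C^b,\qquad T=T^1\times\dots\times T^b.\tag{3}$$

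*With the concatenated target, this is a puzzle of error $\sum_k(\delta_k+e^{-q})$, width $\sum_k((1+\alpha)s_k+2q/\alpha)$ and value $\sum_kL_k$.*

**Dilution.** Replace each coordinate by two consecutive coordinates. One of the two, chosen at random, carries the old coordinate. The other is fixed to a random sign, the same for all points of $A$. All these choices are independent.

**Lemma 5.** *Dilution doubles the length and preserves $|A|$, $|T|$ and the value. The new error is $\delta+e^{-q}$ and the new width is $(\frac12+\alpha)(s+q/\alpha)$.*

### Bounding the Minimax Loss

Suppose $|T|=1$. Concatenate two copies of a puzzle and then dilute. The length is multiplied by four and the value by two. The width is almost unchanged, and the log-size grows by only about one width. We repeat this step and then concatenate many copies of the result, so that the final log-size is close to the total width. One further block ensures that almost every point of $A$ belongs to $T$. The appendix carries out this construction and obtains the following.

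**Theorem 2.** *For every noise law $\nu$ and every $\epsilon>0$ there is a constant $C_0$ with the following property. Suppose $Q\ge1$ and*

$$C_0\ln(eQn)\ln^3(en/d)\le d<n\ln2.$$

*For every predictor making at most $Q$ calls, there is a set $A\subseteq\{-1,1\}^n$ with $\ln|A|\le d$ such that, for $w=I_A$ and $\mathbf x$ uniform on $A$,*

$$\mathbb E\,\mathrm{Loss}(\mathbf x)\ge(1-\epsilon)\,n\kappa_\nu(d/n).$$

*If also $Q\ge2n$, then*

$$(1-\epsilon)\,n\kappa_\nu(d/n)\le V_\nu(n,d,Q)\le n\kappa_\nu(d/n).$$

For polynomial $Q$, the hypothesis holds once $d/\ln^4n$ is large. For linear $d$, it allows $Q=2^{o(n)}$.

The expected loss of Algorithm 1 on $I_A$ is exactly $\mathcal R_\nu(I_A)$. In the range of the theorem, the minimax loss is therefore also asymptotic to $\max\{\mathcal R_\nu(I_A):|A|\le e^d\}$.

In applications the optimizer is an algorithm, and a predictor could inspect it. At linear entropy this does not help.

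**Theorem 3.** *Assume there are one-way permutations secure against polynomial-size circuits. Fix $\nu$, $\rho\in(0,\ln2)$ and $\epsilon>0$. For an infinite sequence of lengths $n$, one can sample in polynomial time a string $\pi$ that determines a set $A_\pi\subseteq\{-1,1\}^n$ with $\ln|A_\pi|\le\rho n$, such that:*

1. *A fixed polynomial-time algorithm, given $\pi$, implements the oracle for $I_{A_\pi}$ exactly on every rational query.*
2. *Every polynomial-time predictor given $\pi$ has expected loss at least $(1-\epsilon)n\kappa_\nu(\rho)$ for all sufficiently large $n$ in the sequence. The expectation is over $\pi$, the predictor's randomness, and $\mathbf x$ uniform on $A_\pi$.*

## Consequences

### Kullback–Leibler Error

Under log loss a prediction is a distribution $\hat p_t$ for $x_t$. The expected loss minus the entropy of the model is the total error of the conditional marginals,

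$$\mathrm{Err}=\mathbb E\sum_t\mathrm{KL}\big(p(\cdot\mid\mathbf x_{<t})\,\big\|\,\hat p_t\big).$$

**Corollary 1.** *If $2n\le Q\le2^{o(n)}$, the minimax value of $\mathrm{Err}$ over all weight functions is $(1-\ln2+o(1))n$. If $2n\le Q\le n^{O(1)}$, $d/\ln^4n\to\infty$ and $d=o(n)$, its minimax value over models of entropy at most $d$ is $(1+o(1))\,\pi\sqrt{nd/6}$.*

*Proof.* For logistic noise, $\tanh\xi$ is uniform on $[-1,1]$. Integration gives $\mathbb E\ln\cosh\xi=1-\ln2$, so Theorem 1 with $\lambda=1$ yields $\mathrm{Err}\le(1-\ln2)n$ for every model. At $\lambda=1$, equation (1) gives $\rho=\ln2-\frac12$ and $\kappa(\rho)=\frac12$. Theorem 2 with $d=\rho n$ supplies the matching lower bound. The second claim follows from (2) and Theorems 1 and 2, since $d=o(\sqrt{nd})$. ∎

### Mistakes and Squared Error

For Rademacher noise, (1) gives $\kappa=\phi^{-1}$. The optimal expected number of mistakes is therefore asymptotic to $\frac n2\phi^{-1}(d/n)$, which is $(1+o(1))\sqrt{nd/2}$ when $d=o(n)$. At half a bit of entropy per variable, the optimal mistake rate is about $0.39$. Exact inference would guarantee $0.25$. For uniform noise and $d=o(n)$, the optimal squared loss is $(1+o(1))\sqrt{2nd/3}$.

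### Analysis

The best perturbation depends on how errors are scored: each of the three common choices is asymptotically minimax for its own loss. Once the noise matches the loss, further calls do not improve the leading term anywhere in the range of Theorem 2.

These are worst-case statements for a prescribed order of the variables. They do not limit predictors that choose their own order, or algorithms for special families such as log-supermodular weights. Theorem 3 covers linear entropy only.

## Conclusion

We gave weighted Rademacher complexity and its analogues an exact meaning as prediction losses. We then showed that their worst-case values are the limit of what an optimization oracle can achieve in sequential inference. At linear entropy the same limit applies to explicit models with efficient MAP inference, assuming one-way permutations. It remains open to find the exact value when the predictor chooses the order, and to extend Theorem 3 to sublinear entropy.

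## Appendix

We first prove the simulation and covering lemmas, together with a tail bound that controls widths. We then construct the puzzles and assemble them to prove Theorem 2. Finally we make the construction explicit to prove Theorem 3.

### Simulation Bound

*Proof of Lemma 1.* Fix the predictor's random seed. A call orders the cube first by the number of agreements with its partial assignment, then by $\langle\mathbf c,\mathbf x\rangle$, and then lexicographically. The reply for $I_A$ is determined by the top element of $A$ in this order. There are finitely many such orders, and each is induced without ties by some vector $\mathbf c'$, which we fix in advance. If $h_A(\mathbf c')=h_{A_t}(\mathbf c')$, then $A$ and $A_t$ give the same reply.

Consider the run in which the calls of round $t$ are answered from $A_t$. On inconsistent replies, extend the predictor arbitrarily within its budget of calls. The calls and the output of round $t$ are then $\mathcal F_t$-measurable. By condition 3, this run has expected truncated loss at least $L$. By condition 1 and a union bound, it differs from the true run with probability at most $mQ\delta$. The total truncated loss never exceeds $mB$, and the lemma follows. ∎

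### Covering Bound

*Proof of Lemma 2.* Fix $\mathbf c$. We first lower bound the uniform measure $U(E)$ of the set $E=\{\mathbf x:\langle\mathbf c,\mathbf x\rangle\ge K_s(\mathbf c)\}$. By symmetry assume $c_1\ge\dots\ge c_m\ge0$.

There is $\mathbf u\in[0,1]^m$ with $\langle\mathbf c,\mathbf u\rangle=K_s(\mathbf c)$ and $\sum_i\phi(u_i)\le s$. If the infimum defining $K_s$ is attained at $\lambda$, stationarity shows that $u_i=\tanh\lambda c_i$ works. Otherwise $s\ge|\mathrm{supp}\,\mathbf c|\ln2$, and the indicator of the support works.

Let $j$ be the least index with $\sum_{i\le j}(1-u_i)\ge1$, or let $j=m$ if there is none. Obtain $\mathbf u'$ by setting the first $j$ entries of $\mathbf u$ to $1$. The numbers $p_i=(1-u_i)/2$, for $i\le j$, sum to at most $1$. The increase $\phi(1)-\phi(u_i)$ is the binary entropy of $p_i$, which is at most $p_i\ln m+\ln(1+1/m)$. Thus

$$\sum_i\phi(u'_i)\le s+\ln(em).$$

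Let $\mu$ be the product measure with mean $\mathbf u'$. We claim that $\mu(E)\ge1/m$. If $j=m$ or $c_j=0$, then $\mu(E)=1$. Otherwise, under $\mu$,

$$\langle\mathbf c,\mathbf x-\mathbf u\rangle\ge c_j+X,\qquad X=\sum_{i>j}c_i(x_i-u_i).$$

The variable $X$ has mean zero and is at most $(m-1)c_j$. Hence $\mu(X\ge-c_j)\ge1/m$, which proves the claim.

Put $f=d\mu/dU$. Hölder's inequality gives

$$\ln\frac1{U(E)}\le\frac1\alpha\ln\mathbb E_Uf^{1+\alpha}+\frac{1+\alpha}\alpha\ln m.\tag{4}$$

The function $g(v)=v^{-1}\ln\cosh v$ is concave on $(0,\infty)$, because

$$g'(v)=\frac{\phi(\tanh v)}{v^2}=\int_0^1z\operatorname{sech}^2(vz)\,dz$$

is decreasing. A coordinate with mean $\tanh v$ contributes to the first term on the right of (4) the amount

$$\frac{(1+\alpha)v}{\alpha}\big[g((1+\alpha)v)-g(v)\big]\le(1+\alpha)\phi(\tanh v).$$

The means $0$ and $1$ follow by continuity. We conclude that

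$$U(E)\ge p_0:=\exp\big(-(1+\alpha)s-4\ln(em)/\alpha\big).$$

Halfspaces cut out at most $2^{m^2+1}$ subsets of the cube (Cover 1965). A sample of $\lceil2m^2/p_0\rceil$ uniform points therefore misses some set $E$ with probability at most $2^{m^2+1}e^{-2m^2}<1$. Take for $C$ a sample that meets them all. Then $\ln|C|\le\ln(3m^2/p_0)\le(1+\alpha)s+6\ln(em)/\alpha$. ∎

### Width Bounds

We use the following observation twice. To prove $\Pr[X>K_s(\mathbf c)]\le\delta$, it suffices to prove the same bound with the infimum replaced by its value at each fixed $\lambda$. Indeed, the corresponding events increase to $\{X>K_s(\mathbf c)\}$ along a minimizing sequence.

In particular, if $F$ is a randomly flipped set with $\ln|F|\le s$, then Chernoff's bound and a union bound give

$$\Pr[h_F(\mathbf c)>K_{s+q}(\mathbf c)]\le e^{-q}.\tag{5}$$

**Lemma 6.** *Let $y:\mathbb R\to\mathbb R$ be a random $1$-Lipschitz function with $y(0)=0$ and $|\mathbb Ey'(u)|\le\tanh(\beta|u|)$ for almost every $u$. Let $h$ be a random positively homogeneous function such that, for every $\mathbf c$,*

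$$\mathbb Ee^{\alpha h(\mathbf c)}\le e^{\alpha s}\prod_i\mathbb Ee^{\alpha y(c_i)}.$$

*Then $\Pr[h(\mathbf c)>K_{(\beta+\alpha)(s+q/\alpha)}(\mathbf c)]\le e^{-q}$ for every $\mathbf c$.*

*Proof.* Write $\gamma=\beta+\alpha$ and $g(u)=\alpha^{-1}\ln\mathbb Ee^{\alpha y(u)}$. Since $|y(u)|\le|u|$, for almost every $u>0$ we have

$$\mathbb E[(1+y')e^{\alpha y}]\le e^{\alpha u}\,\mathbb E[1+y']\le e^{\alpha u+2\beta u}\,\mathbb E[1-y']\le e^{2\gamma u}\,\mathbb E[(1-y')e^{\alpha y}].$$

This says that $1+g'\le e^{2\gamma u}(1-g')$, or $g'(u)\le\tanh\gamma u$. Integrating gives $g(u)\le\gamma^{-1}\ln\cosh\gamma u$. Reflection gives the same bound for $u<0$.

Now apply the hypothesis to $\lambda\mathbf c/\gamma$. By Markov's inequality, except with probability $e^{-q}$,

$$\frac\lambda\gamma h(\mathbf c)\le s+\frac q\alpha+\frac1\gamma\sum_i\ln\cosh\lambda c_i.$$

Multiply by $\gamma/\lambda$ and use the observation above. ∎

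### Constructing Puzzles

*Proof of Lemma 3.* Choose $\lambda$ as in (1). Let $\eta_1,\dots,\eta_m$ be independent with distribution function $(1+\tanh u)/2$. Then

$$\mathbb E\operatorname{sign}(u+\eta_i)=\tanh u,\qquad\mathbb E\big[|u+\eta_i|-|\eta_i|\big]=\ln\cosh u.$$

Put $s_0=(1+\epsilon)m\rho$ and

$$H=\Big\{\mathbf x:\sum_i(|\eta_i|-\eta_ix_i)\le s_0\Big\}.$$

This set contains $\operatorname{sign}\boldsymbol\eta$. Let $A=H\cup F$, where $F$ is an independent randomly flipped set of $M$ points.

*Width.* For $\mathbf x\in H$,

$$\langle\mathbf c,\mathbf x\rangle\le s_0+\sum_i\big((c_i+\eta_i)x_i-|\eta_i|\big)\le s_0+\sum_i\big(|c_i+\eta_i|-|\eta_i|\big).$$

Apply Lemma 6 to $h_H$, with $y(u)=|u+\eta_1|-|\eta_1|$ and $\beta=1$. Apply (5) to $F$. Together these give the stated width and error.

*Target.* Let $\mu_{\boldsymbol\eta}$ be the law, given $\boldsymbol\eta$, of the vector with entries $\operatorname{sign}(\eta_i+\lambda\xi_i)$. Draw a list of $M$ independent points from $\mu_{\boldsymbol\eta}$. Keep each entry that lies in $H$ and occurs only once. Replace the other entries by distinct unused points of $A$, which is possible because $|A|\ge M$. Let $T$ be the resulting set.

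Choose a uniform index. Let $\mathbf a$ be its final entry and $\tilde{\mathbf a}$ its original entry. For $t\le m$, let $\mathcal F_t$ be generated by $\boldsymbol\eta$, $F$ and $\mathbf a_{<t}$, and put $A_t=A$. Condition 1 is immediate.

We next bound $\Pr[\mathbf a\ne\tilde{\mathbf a}]$. Since $\eta_i\tilde a_i=|\eta_i+\lambda\xi_i|-\lambda\xi_i\tilde a_i$, equation (1) gives

$$\mathbb E[|\eta_i|-\eta_i\tilde a_i]=\mathbb E[\lambda\xi\tanh\lambda\xi-\ln\cosh\lambda\xi]=\rho.$$

These summands are independent, with variance at most $4\mathbb E\eta_i^2<4$. Chebyshev's inequality gives $\Pr[\tilde{\mathbf a}\notin H]\le4/(\epsilon^2\rho^2m)$.

The variable $-\ln\mu_{\boldsymbol\eta}(\tilde{\mathbf a})$ is also a sum of $m$ independent terms, each with second moment less than $2$. The mean of a term is the conditional entropy of $\tilde a_i$ given $\eta_i$. Because $\xi_i$ and $\eta_i$ are independent, this entropy equals

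$$I(\tilde a_i;\xi_i\mid\eta_i)\ge I(\tilde a_i;\xi_i)=\mathbb E\,\phi(\tanh\lambda\xi)=\rho.$$

Thus $\mu_{\boldsymbol\eta}(\tilde{\mathbf a})\le e^{-(1-\epsilon/2)m\rho}$ except with probability $8/(\epsilon^2\rho^2m)$. The probability that this inequality holds and $\tilde{\mathbf a}$ equals another original entry is at most $Me^{-(1-\epsilon/2)m\rho}\le e^{-\epsilon m\rho/2}$. Altogether,

$$\Pr[\mathbf a\ne\tilde{\mathbf a}]\le\frac{14}{\epsilon^2\rho^2m}.\tag{6}$$

*Value.* First run the prediction rules on $\tilde{\mathbf a}$. Given $\boldsymbol\eta$ and $F$, its coordinates are independent. Fix $i$, put $\tau=|\eta_i|/\lambda$, and take expectations over $\xi_i$ only. Almost surely $\tau$ is not an atom of $|\xi|$. For any finite $\theta$,

$$\mathbb E\,\ell_\nu(\theta,\tilde a_i)=\mathbb E|\xi_i+\theta|-\theta\,\mathbb E\tilde a_i\ge\mathbb E[\xi_i\tilde a_i]=\mathbb E\big[|\xi|\mathbf 1_{|\xi|>\tau}\big].$$

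If neither outcome has loss above $B$, this bounds the truncated loss. Otherwise the expected truncated loss is at least $\frac B2\Pr[|\xi|>\tau]$, since each outcome has probability at least $\frac12\Pr[|\xi|>\tau]$. In both cases it is at least $\mathbb E[\min\{|\xi|,B/2\}\mathbf 1_{|\xi|>\tau}]$.

Averaging over $\eta_i$ gives

$$\mathbb E\big[\min\{|\xi|,B/2\}\tanh\lambda|\xi|\big]\ge\kappa(\rho)-\mathbb E(|\xi|-B/2)_+.$$

Sum over $i$. Passing from $\tilde{\mathbf a}$ to $\mathbf a$ costs at most $mB$ times the probability in (6). ∎

*Proof of Lemma 4.* At position $t$ of block $k$, reveal all the covers, everything about the earlier puzzles, and $\mathcal F^k_t$. The visible set is the union of the first $k-1$ terms of (3) and

$$T^1\times\dots\times T^{k-1}\times A^k_t\times C^{k+1}\times\dots\times C^b.\tag{7}$$

Every remaining term of (3) is contained in

$$T^1\times\dots\times T^{k-1}\times A^k\times\prod_{i>k}(A^i\cup C^i).\tag{8}$$

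Write $\mathbf c=(\mathbf c^1,\dots,\mathbf c^b)$. The later puzzles are independent of what has been revealed. So, except with conditional probability $\sum_i\delta_i$, we have both

$$h_{A^k}(\mathbf c^k)=h_{A^k_t}(\mathbf c^k)\qquad\text{and}\qquad h_{A^i}(\mathbf c^i)\le K_{s_i}(\mathbf c^i)\le h_{C^i}(\mathbf c^i)\quad(i>k).$$

On this event (7) and (8) have the same maximum. This proves condition 1.

For condition 2, note that $A\subseteq\prod_k(A^k\cup C^k)$. Put $s'_k=(1+\alpha)s_k+2q/\alpha$. By Lemma 2 and (5), the maximum on block $k$ exceeds $K_{s'_k}(\mathbf c^k)$ with probability at most $\delta_k+e^{-q}$. A sum of infima is at most the infimum of the sum, so $\sum_kK_{s'_k}(\mathbf c^k)\le K_{\sum_ks'_k}(\mathbf c)$.

For condition 3, condition on the covers and the earlier puzzles, and use the value of puzzle $k$. Finally, the target is uniform on $T$ given the covers and all pairs $(A^k,T^k)$, and these determine $(A,T)$. ∎

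*Proof of Lemma 5.* Let $S$ be the set of positions carrying old coordinates, and let $\mathbf z$ be the signs on the other positions. Reveal $S$ and $\mathbf z$ from the start. At a position preceded by $t-1$ members of $S$, reveal $\mathcal F_t$ and use the image of $A_t$ as the visible set. Conditions 1 and 3, and uniformity of the target, follow by conditioning on $(S,\mathbf z)$.

Except with probability $\delta$, the maximum of $\langle\mathbf c,\cdot\rangle$ on the diluted set is at most

$$h(\mathbf c):=K_s(\mathbf c_S)+\sum_{i\notin S}c_iz_i\le s+\sum_{i\in S}\ln\cosh c_i+\sum_{i\notin S}c_iz_i.$$

The function $h$ is positively homogeneous. Put $X_i=(\cosh c_i)^\alpha$ and $Y_i=\cosh\alpha c_i$. Jensen's inequality gives $X_i\ge Y_i$. A pair of positions $\{i,j\}$ contributes to the resulting bound on $\mathbb Ee^{\alpha h(\mathbf c)}$ the factor

$$\frac{X_iY_j+Y_iX_j}2\le\frac{X_i+Y_i}2\cdot\frac{X_j+Y_j}2.$$

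Now $(X_i+Y_i)/2=\mathbb Ee^{\alpha y(c_i)}$, where $y(u)$ equals $\ln\cosh u$, $u$ or $-u$ with probabilities $\frac12,\frac14,\frac14$. Moreover $|\mathbb Ey'(u)|=\frac12\tanh|u|\le\tanh(|u|/2)$. Lemma 6 with $\beta=\frac12$ gives condition 2. ∎

### Lower Bound

*Proof of Theorem 2.* We take $\epsilon<10^{-3}$ and prove the bound with $1-O(\epsilon)$ in place of $1-\epsilon$, with an absolute implied constant. Write $\rho=d/n$.

*Parameters.* Choose an integer $j$ with $(3/4)^j\le\epsilon$. By (2), choose $0<\rho_0\le\epsilon2^{-j}$ so that $\kappa(u)\ge(1-\epsilon)\sigma\sqrt{2u}$ for all $u\le4\rho_0$. Choose $B$ with $\mathbb E(|\xi|-B/2)_+\le\frac\epsilon2\kappa(\rho_0/2)$. These choices depend only on $\nu$ and $\epsilon$.

Let $r\ge0$ be the least integer with $4^r\rho\ge\rho_0$, and put $\rho_1=(1-\epsilon)4^r\rho$. Then $\rho_0/2\le\rho_1<\ln2$ and $r+1\le2\ln(en/d)$. Also

$$2^{-r}\kappa(\rho_1)\ge(1-2\epsilon)\kappa(\rho).\tag{9}$$

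This follows from concavity if $r=0$, and from (2) and the choice of $\rho_0$ if $r\ge1$. Set

$$q=6\ln(eQn),\qquad\alpha=\frac\epsilon{r+1},\qquad b=\Big\lceil\frac{r+1}{\epsilon\rho_0}\Big\rceil,$$

$$m=\Big\lfloor\frac{(1-400\epsilon)n}{b4^r}\Big\rfloor,\qquad s=m\rho_1,\qquad d'=bs\le(1-400\epsilon)d.$$

We have $n/4^r\ge d$. For large $C_0$ it follows that $m\ge d/(2b)$, and hence

$$s\alpha^2\ge\frac{\epsilon^3\rho_0^2\,d}{8(r+1)^3}\ge q.$$

By enlarging $C_0$, we may also assume that $m$ and $s$ exceed any prescribed constant depending on $\nu$ and $\epsilon$.

*The main blocks.* Start from Lemma 3 with length $m$ and rate $\rho_1$. Take $M=1$ if $r\ge1$, and $M=\lfloor e^{(1-\epsilon)s}\rfloor$ if $r=0$. This puzzle has width $e^{3\epsilon}s$, value $(1-\epsilon)m\kappa(\rho_1)$, and log-size at most $m\ln2\le2s/\rho_0$.

Repeat the following step $r$ times: concatenate two independent copies, then dilute. Since $q/\alpha\le\alpha s$, one step turns a width $u\ge s$ into at most

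$$(\tfrac12+\alpha)\big(2(1+3\alpha)u+\alpha u\big)\le e^{6\alpha}u.$$

After every step the width is therefore at most $e^{9\epsilon}s$, and a cover for it has log-size at most $(1+12\epsilon)s$. Whenever a step is performed we have $|T|=1$, so by (3) it adds at most $3s$ to the log-size.

Call the result a *main block*. It has length $4^rm$, value $(1-\epsilon)2^rm\kappa(\rho_1)$, and error at most $5\cdot2^re^{-q}$. Its log-size is at most $3(r+1)s/\rho_0\le3\epsilon d'$.

*The last block.* The cube $\{-1,1\}^D$, with $T=A_t=A$, is a puzzle of width $D\ln2$, error $0$ and value $0$. Dilute it $i$ times, using Lemma 5 with the parameter $1/4$ in place of $\alpha$. The result has length $2^iD$ and width at most $(3/4)^iD\ln2+12q$. It still satisfies $T=A$. Let $C^{b+1}$ be a cover for it.

- If $r\ge1$, take $D=\lceil(1+20\epsilon)d'/\ln2\rceil$ and $i=j$. Then $\ln|C^{b+1}|\le2\epsilon d'$. Since $d<\rho_0n$, the length is at most $2\epsilon n$.
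- If $r=0$, take $D=\lceil40\epsilon d'/\ln2\rceil$ and $i=3$. Then $\ln|C^{b+1}|\le\frac12D\ln2$, and the length is at most $400\epsilon n$.

Both cover estimates use $q\le q/\alpha\le\epsilon^2d'$.

*Assembly.* Concatenate $b$ main blocks and the last block. The total length is at most $n$, and the error is at most $8ne^{-q}$. The final term of the union (3) is $T$ itself, with $|T|=M^b2^D$. Each of the other $b$ terms has size at most

$$e^{(1+15\epsilon)d'}\,|C^{b+1}|\le e^{-3\epsilon d'}|T|.\tag{10}$$

For $r=0$ the inequality uses $\ln M\ge(1-2\epsilon)s$. Consequently

$$|A|\le(1+\epsilon)|T|\le e^{(1+41\epsilon)d'}\le e^d.$$

Since $b4^rm\ge(1-401\epsilon)n$, inequality (9) shows that the value is at least $(1-404\epsilon)n\kappa(\rho)$. The term subtracted in Lemma 1 is at most $8n^3BQe^{-q}\le B$. By concavity $n\kappa(\rho)\ge d\,\kappa(\ln2)$, so this term is at most $\epsilon n\kappa(\rho)$ for large $C_0$.

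Append constant coordinates to reach length $n$. A predictor for the padded set gives one for the original set with no more calls and no more loss. Every predictor thus has expected loss at least $(1-405\epsilon)n\kappa(\rho)$ on a uniform point of $T$. Losses are nonnegative and $|A|\le(1+\epsilon)|T|$, so passing to a uniform point of $A$ loses at most a factor $1+\epsilon$. Some realization of $A$ attains at least the average. This proves the lower bound, and Theorem 1 gives the upper bound. ∎

### Removing the Oracle

We use two standard results.

* **List decoding** (Guruswami and Sudan 2000). For every fixed field $\Sigma=\mathbb F_{2^v}$ there are polynomial-time encodings $\mathcal E:\{0,1\}^g\to\Sigma^P$, with $P$ polynomial in $g$, that have the following property. Given any word in $\Sigma^P$, one can list in polynomial time all messages whose encodings agree with it in more than $2P/|\Sigma|$ positions.
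* **Pseudorandom generators** (Goldreich 2001, Section 3.4). One-way permutations yield, for every polynomial output length, a pseudorandom generator $\Gamma=(\Gamma_0,\Gamma_1)$ in which $\Gamma_0$ is injective.The oracle below unlocks a block only when a query makes that block relevant, and such a query determines a short list of candidates for the block's key. Cryptographic constructions in which later data unlock earlier data appear in Blum (1994).

*Proof of Theorem 3.* Again it suffices to obtain the factor $1-O(\epsilon)$. Apply the preceding construction with $Q=1$, a large constant length $n_0$, and $d=\rho n_0$. Choose $\rho_0\le\rho$, so that $r=0$. We obtain $b+1$ puzzles of constant size, with values $L_k$. Each set $A^k$ is known at the first position of its block. Fix covers $C^k$, and put $\delta=n_0^{-4}$. Each puzzle has error less than $\delta/2$.

The pair $(A^k,T^k)$ takes finitely many values. By an arbitrarily small change of its law within its support, we may arrange two things. First, $A^k=S_k(\tau)$ for a fixed map $S_k$ and a uniform symbol $\tau$ in a fixed field $\Sigma=\mathbb F_{2^v}$. Second, $T^k$ is drawn given $A^k$ with dyadic probabilities. We make the change small enough that:

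(a) For every $\mathbf c$, at most $\delta|\Sigma|$ symbols $\tau$ satisfy $h_{S_k(\tau)}(\mathbf c)>h_{C^k}(\mathbf c)$.

(b) A predictor that knows $\tau$ has expected truncated loss at least $(1-\epsilon)L_k$ on a uniform point of $T^k$.

*Construction.* For each $k\le b+1$, draw a uniform key $\omega_k\in\{0,1\}^g$ and a uniform shift $\mathbf u_k\in\Sigma^P$. The symbols $\tau_{k,i}=\mathcal E(\omega_k)_i+u_{k,i}$ are independent and uniform, even given all the keys. Put

$$\hat A^k=\prod_{i=1}^PS_k(\tau_{k,i}),\qquad\hat T^k=\prod_{i=1}^PT^k_i,$$

where each $T_i^k$ is drawn independently given $S_k(\tau_{k,i})$. Let $\hat C^k$ consist of the strings of $P$ pieces in which all but at most $2\delta P$ pieces belong to $C^k$. Define $A_\pi$ by (3), using $\hat A^k$, $\hat T^k$ and $\hat C^k$, and pad it to length $n=Pn_0$.

The string $\pi$ contains all the shifts and the key $\omega_1$. For each $k\ge2$ it also contains a *record*

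$$\Gamma_0(\omega_k),\qquad\Gamma_1(\omega_k)\oplus\big(\text{description of }\hat T^1,\dots,\hat T^{k-1}\big).$$

A product is described by listing its factors, so $\pi$ has polynomial length. Since $\Gamma_0$ is injective, $\pi$ determines $A_\pi$ and its final term $\hat T=\prod_k\hat T^k$.

*Size.* For large $n_0$ we have $\ln|\hat C^k|\le P(\ln|C^k|+1)$ and $b\le\epsilon d'$. By (10), each nonfinal term has size at most $e^{-2\epsilon d'P}|\hat T|$. Hence $|A_\pi|\le(1+\epsilon)|\hat T|\le e^{\rho n}$.

*Optimization.* Partial assignments and tie-breaking can be absorbed into a rational vector of polynomial size. It therefore suffices to maximize a linear function $\mathbf c$.

Any term of (3) whose factors are known can be optimized in polynomial time. The products are optimized piece by piece. For $\hat C^k$, one frees the $\lfloor2\delta P\rfloor$ pieces that gain most from leaving $C^k$. The first term is public.

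Fix $k\ge2$. For each piece $i$, list the symbols described in (a) for the corresponding part of $\mathbf c$. Call $i$ *exceptional* if $\tau_{k,i}$ is on its list.

Suppose at most $2\delta P$ pieces are exceptional. Then $h_{\hat A^k}(\mathbf c^k)\le h_{\hat C^k}(\mathbf c^k)$: copy a maximizer of $\hat A^k$ on the exceptional pieces, and use $C^k$ on the others. Since $\hat T^{k-1}\subseteq\hat A^{k-1}$, the maximum on term $k$ is at most the maximum on term $k-1$.

Suppose instead that more than $2\delta P$ pieces are exceptional. For each $l\le\delta|\Sigma|$, form the word consisting of the $l$th entries of the lists, padding short lists arbitrarily, and subtract $\mathbf u_k$. One of these words agrees with $\mathcal E(\omega_k)$ in more than $2P/|\Sigma|$ positions. List decoding finds $\omega_k$, and the published value $\Gamma_0(\omega_k)$ identifies it. The key and the record then give all factors of term $k$.

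The algorithm attempts this decoding for every $k\ge2$. It returns the best point in the first term and the decoded terms. The earliest term attaining the global maximum is among these, so the answer is exact.

*Loss.* Fix $k\le b$ and draw the target uniformly from $\hat T$. The loss on block $k$ depends only on $\pi$, the first $k$ blocks of the target, and the predictor's randomness.

Replace the records $b+1,b,\dots,k+1$, in this order, by uniform strings. When record $l$ is replaced, $\omega_l$ influences no other part of these data, because $\hat T^l$ occurs only in later records. Each replacement is therefore computationally indistinguishable.

The functions $\ell^B(\cdot,y)$ are bounded, monotone and continuous. They can thus be approximated uniformly by rational step functions with finitely many steps, which a distinguisher can evaluate. It follows that the replacements change the expected truncated loss on block $k$ by $o(n)$.

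After the replacements, $\pi$ no longer involves $\hat T^k$. Give the predictor all keys and shifts, and everything about the earlier blocks. Its only information about the current piece of block $k$ is then the symbol $\tau_{k,i}$ and the prefix of that piece. By (b), its expected truncated loss on the block is at least $(1-\epsilon)PL_k$.

Summing over $k\le b$, the original expected loss is at least

$$(1-\epsilon)P\sum_{k\le b}L_k-o(n)\ge(1-405\epsilon)\,n\kappa(\rho)-o(n).$$

Passing from $\hat T$ to $A_\pi$ loses at most a further factor $1+\epsilon$. ∎
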